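# Implicit Bias Analysis of Hierarchical Split Federated Learning

Claude

*Autonomous unpublished manuscript*

***Abstract*—In Hierarchical Split Federated Learning (HierSFL), an edge server averages the server-side sub-models after every iteration, while the client-side sub-models are averaged only periodically. Existing analyses bound the speed of this asynchronous scheme. We ask which minimizer it selects. For IID clients with label noise and a small learning rate, we prove that the cloud model moves along the manifold of minimizers by gradient flow on an explicit regularizer. This regularizer penalizes client-side curvature more heavily than server-side curvature. As a result, whereas local SGD seeks flat minima, HierSFL can seek sharp ones. For a homogeneous network with $L$ layers, split depth $0<L_c<L$ and $n$ clients per edge server, the selected sharpness grows as $n^{L_c/L}$ for long aggregation intervals and as $n^{L_c/(2L-L_c)}$ for moderate ones. In a sparse regression model, synchronous aggregation recovers the target exactly, while asynchronous aggregation erases the client-side sub-model and does no better than predicting zero. For long intervals, multiplying the server-side learning rate by $n$ removes both effects.**

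## I. Introduction

Federated Learning (FL) trains a model on devices that keep their data private. Split Federated Learning (SFL) [2] reduces the work of these devices by moving the later layers to a server. Zhang *et al.* [1] study a client-edge-cloud version, HierSFL. They observe that the server-side sub-models stored at one edge server can be averaged after every iteration at no communication cost. Their convergence bound, developed for IID data, is written in terms of per-layer gradient variances $\sigma_l^2$. From it they argue for this asynchronous aggregation and for shallow cuts. Convergence bounds for related schemes appear in [3], [4].

Such comparisons hold the $\sigma_l^2$ fixed while the cut varies. However, an overparameterized model has a continuum of minimizers, and both the variances and the test error depend on which one is reached. SGD with label noise is known to decrease the sharpness, meaning the trace of the Hessian [5]–[7]. Gu *et al.* [8], [9] show that local steps strengthen the drift toward flat minima. In their algorithms all layers are averaged together, and such algorithms do not depend on the cut [10], [11]. Liang *et al.* [11] obtain cut-dependent generalization results for a server that processes clients sequentially, where the two sides have different effective learning rates. In HierSFL all layers have the same effective learning rate, so that mechanism is absent.

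Three questions follow. **(1)** Which minimizer does HierSFL select when the two sides are aggregated at different frequencies? **(2)** How does the split depth affect its sharpness? **(3)** Can the free server-side aggregation harm the test error on IID data?

In this work, Theorem 1 answers question **(1)** with an explicit regularizer, which contains the label-noise formula of [8] as the case of one edge server and no split. Theorem 2 answers question **(2)** with matching bounds. Every interior cut produces sharpness that is unbounded in the number of clients, although neither extreme cut does. Theorem 3 answers question **(3)** affirmatively.

Section II describes the algorithm, and Section III derives the regularizer. Section IV gives its consequences, and Section V concludes.

## II. Hierarchical Split Federated Learning Systems

### A. Client-Edge-Cloud Architecture

There are one cloud, $Z\ge1$ edge servers and $n\ge2$ clients per edge server, so there are $N=Zn$ clients. The model $x=(x_1,\dots,x_L)\in\mathbb R^d$ has $L$ layers, of which the first $L_c$ are client-side. Let $E_l$ be the coordinate projection onto layer $l$, and let $E=\sum_{l\le L_c}E_l$.

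All clients have the same loss $f$. At iteration $j$, client $i$ and its server-side copy together hold $w_i^j\in\mathbb R^d$. They compute the stochastic gradient
$$g_i^j=\nabla f(w_i^j)+\nu(w_i^j,\xi_i^j),$$
where the samples $\xi_i^j$ are IID over clients and iterations.

### B. Aggregation Schedule

With the clients stacked into a vector $w^j\in\mathbb R^{Nd}$, the algorithm of [1] is
$$w^{j+1}=\Pi_{j+1}\,(w^j-\eta g^j).\tag{1}$$
The map $\Pi_j$ takes one of three forms.

*1) Cloud aggregation:* If $\tau_1\tau_2$ divides $j$, all layers are averaged over all clients. The common value at $j=k\tau_1\tau_2$ is the cloud model $x^k$.

*2) Edge aggregation:* Otherwise, if $\tau_1$ divides $j$, all layers are averaged within each edge server.

*3) Server-side aggregation:* Otherwise, only the server-side layers are averaged within each edge server.

Each $\Pi_j$ is an orthogonal projection that preserves the mean over clients. Synchronous HierSFL omits step 3), which amounts to taking $E=I$.

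## III. Implicit Bias Analysis of HierSFL

In this section, we determine the motion of the cloud model over order $\eta^{-2}$ iterations, starting from a minimizer.

### A. Preliminaries

Write $H=\nabla^2f$ and $H_r=EHE$. The sharpness of layer $l$ is $S_l=\operatorname{tr}(E_lH)$. The client-side, server-side and total sharpness are
$$S_r=\sum_{l\le L_c}S_l,\qquad S_s=\sum_{l>L_c}S_l,\qquad S=\operatorname{tr}H .$$

**Assumption 1.** *(Manifold of Minimizers). The loss $f$ is smooth on an open set $U$. The set $\Gamma\subset U$ is a smooth embedded submanifold of local minimizers, and $\ker H(p)$ is its tangent space at every $p\in\Gamma$.*

**Assumption 2.** *(Gradient Noise). The noise $\nu(x,\xi)$ has mean zero. On compact subsets of $U$, it is bounded and Lipschitz in $x$, uniformly in $\xi$. At every $p\in\Gamma$, its covariance is $\sigma^2H(p)$, where $\sigma>0$.*

The standard example [5]–[8] is
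$$f(x)=\frac1{2m}\sum_{a=1}^m\big(h(x,o_a)-y_a\big)^2,\tag{2}$$
where a client draws a uniform index $a$ and observes $y_a$ with fresh, bounded, centered noise of variance $\sigma^2$. Here $\Gamma$ consists of interpolating points at which the $m$ gradients $\nabla h(x,o_a)$ are linearly independent. Under Assumption 2, the variance that [1] bounds by $\sigma_l^2$ equals $\sigma^2S_l$ on $\Gamma$.

For $\alpha\in[0,\infty)$, define
$$\psi_\alpha(\lambda)=\int_0^1\big(1-e^{-2\alpha\lambda u}\big)\,du,\qquad \Psi_\alpha(\lambda)=\int_0^\lambda\psi_\alpha(u)\,du,$$
and set $\psi_\infty=1$ and $\Psi_\infty(\lambda)=\lambda$. We fix $Z$, $n$ and the cut, and let $\eta\to0$ with
$$\eta\tau_1\to\alpha_1,\qquad \eta\tau_1\tau_2\to\alpha_2,\qquad \tau_1\tau_2\le\eta^{-5/4},\tag{3}$$
where $0\le\alpha_1\le\alpha_2\le\infty$. We call the intervals *moderate* if $0<\alpha_1<\infty$ and *long* if $\alpha_1=\infty$. The regularizer will be
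$$R=\frac1N\operatorname{tr}H+\Big(\frac1n-\frac1N\Big)\operatorname{tr}\Psi_{\alpha_2}(H)+\Big(1-\frac1n\Big)\operatorname{tr}\Psi_{\alpha_1}(H_r).\tag{4}$$
It is smooth, and $\nabla_\Gamma R$ denotes its gradient along $\Gamma$.

### B. Derivation of the Regularizer

Following the strategy of [5], [6], we compare the algorithm with a linear process over a window of iterations. Lemma 1 computes the second moment of that process, and Lemma 2 bounds the linearization error. Lemmas 3 and 4 identify the displacement along $\Gamma$.

Fix a compact set $\mathcal K\subset\Gamma$. In this subsection, constants and error terms are uniform on $\mathcal K$, and $\eta$ is small. Let $\pi$ be the nearest-point projection onto $\Gamma$, which is smooth near $\mathcal K$. Let $B$ be the least multiple of $\tau_1\tau_2$ that is at least $\eta^{-5/4}$, and put
$$\Delta=\eta^2B\asymp\eta^{3/4},\qquad \ell=\log(1/\eta),\qquad \rho=\sqrt\eta\,\ell .$$

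We divide time into windows of $B$ iterations. A window is *regular* if its initial cloud model is $x=p+u$, with $p=\pi(x)\in\mathcal K$ and $\|u\|\le\rho$. In Lemmas 1 to 4, we condition on the start of a regular window and count iterations from there. "With high probability" means with probability at least $1-e^{-c\ell^2}$.

Write $H=H(p)$, and let $P$ be the tangent projection at $p$. Since $u$ is normal to $\Gamma$, Assumption 1 gives
$$Pu=0,\qquad \|(I-\eta H)^ju\|\le\rho e^{-c\eta j}.\tag{5}$$
With $H$ and $\nu$ acting on each client separately, define
$$v^0=0,\qquad v^{j+1}=\Pi_{j+1}\big((I-\eta H)v^j-\eta\,\nu(p,\xi^j)\big),\qquad V_j=\frac1N\sum_iv_i^j(v_i^j)^{\top}.\tag{6}$$

**Lemma 1.** *(Three Levels of Fluctuation). Let $\phi_j(\lambda)=\big(1-(1-\eta\lambda)^{2j}\big)/(1-\eta\lambda/2)$. Then*
$$\mathbb EV_j=\frac{\eta\sigma^2}2\Big[\frac1N\phi_j(H)+\Big(\frac1n-\frac1N\Big)\phi_{j\bmod\tau_1\tau_2}(H)+\Big(1-\frac1n\Big)\phi_{j\bmod\tau_1}(H_r)\Big].\tag{7}$$
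*Moreover, $\mathbb E\|v^j\|^4\le C\eta^2$, and $\max_{j\le B}\|v^j\|\le\rho/2$ with high probability.*

*Proof.* For client $i$ at edge server $z$, write $v_i=\bar v+v_z'+v_i''$. Here $\bar v$ is the global mean, $v_z'$ is the edge mean minus the global mean, and $v_i''$ is the remainder. Cross terms cancel in the sum over clients, so $V_j$ is the sum of the averaged outer products of the three parts. These parts evolve as follows.

- The part $\bar v$ is multiplied by $I-\eta H$ and receives noise of covariance $\eta^2\sigma^2H/N$. It is never reset.
- The part $v_z'$ has the same multiplier and noise covariance $\eta^2\sigma^2(1/n-1/N)H$. It is reset to zero every $\tau_1\tau_2$ iterations.
- The part $v_i''$ is projected by $E$ at every iteration. Its multiplier is therefore $I-\eta H_r$, and its noise covariance is $\eta^2\sigma^2(1-1/n)H_r$. It is reset every $\tau_1$ iterations.

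Eq. (7) now follows from $\eta^2\lambda\sum_{a<j}(1-\eta\lambda)^{2a}=\eta\phi_j(\lambda)/2$.

All linear maps in (6) have norm at most one. Each coordinate of $v^j$ is thus a sum of independent centered terms bounded by $C\eta$, and its variance is at most $C\eta$ by (7). This gives the fourth-moment bound. Bernstein's inequality and a union bound give the last claim. ∎

**Lemma 2.** *(Linearization). With high probability, for all $i$ and all $j\le B$,*
$$w_i^j-p=(I-\eta H)^ju+v_i^j+e_i^j,\qquad\|e^j\|\le C\eta^{3/4}\ell^2,\tag{8}$$
*and $\|w_i^j-p\|\le2\rho$. On the same event, the final cloud model $x'$ satisfies $\|x'-p\|\le\rho$.*

*Proof.* Define $e^j$ by the equality in (8). Let $J$ be the first $j$ with $\max_i\|w_i^j-p\|>2\rho$. For $j<J$, put
$$\varepsilon_i^j=\nabla f(w_i^j)-H(w_i^j-p),\qquad \mu_i^j=\nu(w_i^j,\xi_i^j)-\nu(p,\xi_i^j),$$
and set both to zero for $j\ge J$. Then $\|\varepsilon^j\|\le C\rho^2$, and the $\mu^j$ are martingale differences bounded by $C\rho$. Subtracting (6) from (1) gives
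$$e^j=-\eta\sum_{a<j}A_{j,a}(\varepsilon^a+\mu^a)\qquad(j\le J),$$
where the $A_{j,a}$ are deterministic matrices of norm at most one.

The terms $\varepsilon^a$ contribute at most $C\eta B\rho^2=O(\eta^{3/4}\ell^2)$. By Azuma's inequality, applied to each coordinate and each $j\le B$, the terms $\mu^a$ contribute at most $C\eta\rho\sqrt B\,\ell=O(\eta^{7/8}\ell^2)$ with high probability.

Together with (5) and Lemma 1, this gives $\|w_i^j-p\|\le3\rho/2+o(\rho)$ for $j\le\min(J,B)$. Hence $J>B$. At $j=B$, the first term of (8) is $o(\rho)$, so $\|x'-p\|\le\rho$. ∎

**Lemma 3.** *(Displacement in One Window). With high probability,*
$$\pi(x')-p=Y+O(\eta^{7/8}\ell^2),\qquad Y=-\frac\eta2\,P\,\nabla^3f(p)\Big[\sum_{j<B}V_j\Big].\tag{9}$$

*Proof.* We have $PH=0$. Also $P\nu(p,\xi)=0$ almost surely, since this centered vector has covariance $\sigma^2PHP=0$. Aggregation preserves the mean over clients. With $\delta_i^j=w_i^j-p$, Taylor's formula therefore gives
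$$P(x'-p)=-\frac\eta N\sum_{j<B}\sum_iP\Big(\tfrac12\nabla^3f(p)\big[\delta_i^j(\delta_i^j)^\top\big]+O(\rho^3)+\mu_i^j\Big).$$
The cubic terms contribute $O(\eta^{5/4}\ell^3)$. The martingale terms contribute $O(\eta^{7/8}\ell^2)$ with high probability, as in Lemma 2. By (5) and (8), replacing $\delta_i^j$ with $v_i^j$ costs at most
$$C\eta\rho\sum_{j<B}\big(\rho e^{-c\eta j}+\eta^{3/4}\ell^2\big)=O(\eta\ell^3).$$
Finally, $\pi(x')-p=P(x'-p)+O(\rho^2)$. ∎

**Lemma 4.** *(Mean Displacement). We have $\mathbb E\|Y\|^2\le C\Delta^2$ and*
$$\mathbb EY=-\frac{\sigma^2\Delta}4\,\nabla_\Gamma R(p)+o(\Delta).\tag{10}$$

*Proof.* The first claim follows from the fourth-moment bound in Lemma 1.

Fix a unit tangent vector $\zeta$, and let a dot denote the derivative in that direction. Put $\bar\phi_\tau=\tau^{-1}\sum_{j<\tau}\phi_j$. By (7),
$$\langle\zeta,\mathbb EY\rangle=-\frac{\sigma^2\Delta}4\operatorname{tr}\Big[\frac1N\dot H\bar\phi_B(H)+\Big(\frac1n-\frac1N\Big)\dot H\bar\phi_{\tau_1\tau_2}(H)+\Big(1-\frac1n\Big)\dot H_r\bar\phi_{\tau_1}(H_r)\Big].$$
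In the last term we replaced $\dot H$ with $\dot H_r$, which is allowed because $\bar\phi_{\tau_1}(0)=0$.

The derivative of $\operatorname{tr}\Psi_\alpha(A)$ is $\operatorname{tr}(\dot A\psi_\alpha(A))$, and $\eta B\to\infty$. It therefore suffices to show, for $A\in\{H,H_r\}$, that
$$\operatorname{tr}\big[\dot A\,(\bar\phi_\tau-\psi_\alpha)(A)\big]\to0\quad\text{whenever }\eta\tau\to\alpha.\tag{11}$$

Summing the geometric series shows that $\bar\phi_\tau\to\psi_\alpha$ uniformly on compact subsets of $(0,\infty)$. On bounded subsets of $[0,\infty)$, both functions lie in $[0,2]$ for small $\eta$. Hence $\sqrt\lambda\,|\bar\phi_\tau(\lambda)-\psi_\alpha(\lambda)|\to0$ uniformly on such sets.

Let $y$ be a unit eigenvector of $A$ with eigenvalue $\lambda$, and let $\gamma$ be the geodesic of $\Gamma$ through $p$ with velocity $\zeta$. The function $t\mapsto y^\top A(\gamma(t))y$ is nonnegative and has bounded second derivative on a fixed interval $[-t_0,t_0]$. Thus $|y^\top\dot Ay|\le\lambda/t+Ct$ for $0<t\le t_0$, which gives $|y^\top\dot Ay|\le C\sqrt\lambda$. Summing over an eigenbasis proves (11). ∎

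The last step requires no spectral gap for $H_r$, whose rank may change along $\Gamma$. Lemmas 1 to 4 yield the main result of this section.

**Theorem 1.** *(Implicit Regularizer of HierSFL). Let Assumptions 1 and 2 and condition (3) hold. Suppose that $x^0\in\Gamma$ and that the solution of*
$$\frac{dp}{dt}=-\frac{\sigma^2}4\,\nabla_\Gamma R(p),\qquad p(0)=x^0,\tag{12}$$
*exists on $[0,T]$. Then, as $\eta\to0$,*
$$\max_{k:\ \eta^2\tau_1\tau_2k\le T}\big\|x^k-p(\eta^2\tau_1\tau_2k)\big\|\to0\quad\text{in probability}.$$

*Proof.* Take $\mathcal K$ to be a compact neighborhood of $p([0,T])$ in $\Gamma$. Let $p_b$ be the projection of the cloud model at the start of window $b$, and stop at the first window that is not regular. There are $O(1/\Delta)$ windows. With probability tending to one, the conclusions of Lemmas 2 and 3 hold in all of them before the stop.

Since $\eta^{7/8}\ell^2=o(\Delta)$, Lemmas 3 and 4 then give
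$$p_{b+1}=p_b-\frac{\sigma^2\Delta}4\nabla_\Gamma R(p_b)+M_b+o(\Delta).$$
Here $M_b$ is the variable $Y$ of window $b$ minus its conditional mean, and $M_b=0$ after the stop. These martingale differences satisfy $\sum_b\mathbb E\|M_b\|^2=O(\Delta)$. By Doob's inequality, their partial sums tend to zero uniformly, in probability.

The field $\nabla_\Gamma R$ is Lipschitz on $\mathcal K$. The discrete Gronwall inequality thus gives $\max_b\|p_b-p(b\Delta)\|\to0$ in probability, up to and including the stopping index. These points therefore lie in $\mathcal K$, and by Lemma 2 each cloud model at the start of a window is within $\rho$ of its projection. Hence, with probability tending to one, no stop occurs by time $T$. Within window $b$, all iterates are within $2\rho$ of $p_b$. ∎

For long intervals, Eq. (4) reduces to
$$R=S_r+\frac1nS_s,\tag{13}$$
whereas synchronous aggregation gives $R=S$. Averaging after every iteration suppresses the fluctuations that would otherwise flatten the server-side layers.

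## IV. Consequences for Split Models

We now study the flow (12). By Theorem 1, it describes HierSFL on every finite time horizon as $\eta\to0$.

### A. Effect of Model Split Depth

**Assumption 3.** *(Homogeneity). The function $f$ and the sets $U$ and $\Gamma$ are invariant under $x\mapsto(a_1x_1,\dots,a_Lx_L)$ whenever $a_l>0$ and $\prod_la_l=1$. Moreover, $S_*=\inf_\Gamma S>0$.*

This covers (2) for bias-free, fully connected ReLU networks with a nonzero label, where $U$ is the set on which no hidden pre-activation vanishes at a training input. To see that $S_*>0$, let $z_l$ be the activation of layer $l$, and let $\delta_l$ be the gradient of $h$ with respect to its pre-activation. Then $\|\nabla_{x_l}h\|=\|\delta_l\|\|z_{l-1}\|$, and $\langle\delta_l,z_l\rangle=h$ for $1\le l<L$. Hence $\prod_l\|\nabla_{x_l}h\|\ge|h|^{L-1}\|o\|$, and the AM-GM inequality bounds $S$ from below.

For ordinary SGD, rescaling symmetry balances the gradient noise across layers [12]. The next lemma shows what HierSFL balances instead. Define
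$$K=\frac1NH+\Big(\frac1n-\frac1N\Big)H\psi_{\alpha_2}(H)+\Big(1-\frac1n\Big)H_r\psi_{\alpha_1}(H_r),\qquad K_l=\operatorname{tr}(E_lK).$$
Write $\langle\cdot\rangle_t$ for the time average over $[0,t]$ along (12).

**Lemma 5.** *(Balance Across the Cut). Under Assumptions 1 to 3, every bounded solution of (12) on $[0,\infty)$ satisfies $\langle K_l\rangle_t=\langle\operatorname{tr}K\rangle_t/L+O(1/t)$ for each layer $l$.*

*Proof.* For a rescaling $D$, differentiating $f(Dx)=f(x)$ twice gives $H(Dx)=D^{-1}H(x)D^{-1}$. The same identity holds for $H_r$.

Put $Q=E_l-E_{l'}$. The curve $e^{uQ}p$ lies in $\Gamma$, and along it $\dot A=-QA-AQ$ for $A\in\{H,H_r\}$. Therefore $\langle\nabla_\Gamma R,Qp\rangle=-2\operatorname{tr}(QK)$, and (12) gives
$$\frac d{dt}\big(\|E_lp\|^2-\|E_{l'}p\|^2\big)=\sigma^2(K_l-K_{l'}).$$
Integrate in time, divide by $t$, and average over $l'$. ∎

**Theorem 2.** *(Sharpness Selected by the Cut). Let Assumptions 1 to 3 hold, and put $\beta=L_c/L$. For a bounded solution of (12) on $[0,\infty)$, let $\bar S=\liminf_{t\to\infty}\langle S\rangle_t$.*

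*(a) If $0<\beta<1$ and the intervals are long, then*
$$\bar S\ \ge\ n^\beta\Big(1-\beta+\frac\beta n\Big)S_*.\tag{14}$$
*At every global minimizer of $R$, the sharpness equals the right-hand side.*

*(b) If $0<\beta<1$ and $\alpha_1\le\alpha_2$ are arbitrary, put*
$$\Lambda=\min\big\{n^\beta,\ (1+\alpha_1n)^{\beta/(2-\beta)}\big\}.\tag{15}$$
*Then $\bar S\ge c\Lambda$, and $S(p)\le C\Lambda$ whenever $R(p)\le2\inf_\Gamma R$. The positive constants $c$ and $C$ depend only on $L$, $Z$, $d$ and $S_*$.*

*(c) If $\beta\in\{0,1\}$, then $\|H\|\le S_*$ at every global minimizer of $R$, for all $n$, $Z$, $\alpha_1$ and $\alpha_2$.*

*Proof.* For $u>0$, let $D_u$ be the rescaling with $a_l^2=u^{1-\beta}$ on the client side and $a_l^2=u^{-\beta}$ on the server side. It is a bijection of $\Gamma$ that multiplies $S_r$ by $u^{\beta-1}$ and $S_s$ by $u^\beta$.

(a) By (13),
$$R(D_nx)=n^{\beta-1}S(x),\tag{16}$$
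so $\inf_\Gamma R=n^{\beta-1}S_*$. For long intervals, $K_l=S_l$ on the client side, $K_l=S_l/n$ on the server side, and $\operatorname{tr}K=R$. Lemma 5 gives
$$\langle S\rangle_t=\big(\beta+n(1-\beta)\big)\langle R\rangle_t+O(1/t).$$
This proves (14). A global minimizer is a constant solution, which gives the equality.

(b) We have $\Psi_\alpha(\lambda)\asymp\lambda\psi_\alpha(\lambda)\asymp\min(\lambda,\alpha\lambda^2)$ with absolute constants. Also $S_r/d\le\|H_r\|\le S_r$. The first two terms of $R$ sum to a value between $S/N$ and $S/n$, and the same holds for $\operatorname{tr}K$. Consequently,
$$nR\ \asymp\ n\operatorname{tr}K\ \asymp\ W:=S+n\min(S_r,\alpha_1S_r^2).\tag{17}$$
We claim that $\inf_\Gamma W\asymp\Lambda$.

For the lower bound, note that $S_r$ and $S_s$ are positive, since otherwise rescaling would give $S_*=0$. Applying $D_u$ with $u=S_r/S_s$ shows that $2S_r^\beta S_s^{1-\beta}\ge S_*$. Since $S_s\le W$, we obtain $S_r\gtrsim W^{1-1/\beta}$. At least one of two cases holds:

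- If $W\ge nS_r$, then $W^{1/\beta}\gtrsim n$.
- If $W\ge\alpha_1nS_r^2$, then $W^{2/\beta-1}\gtrsim\alpha_1n$.

Together with $W\ge S_*$, either case gives $W\gtrsim\Lambda$.

For the upper bound, take a point with $S\le2S_*$ and apply $D_u$ with $u=\Lambda^{1/\beta}$. The new point has $S_s\lesssim\Lambda$ and $S_r\lesssim\Lambda^{1-1/\beta}\le1$. If $\Lambda=n^\beta$, then $nS_r\lesssim\Lambda$. Otherwise $\alpha_1n\le\Lambda^{2/\beta-1}$, so $\alpha_1nS_r^2\lesssim\Lambda$. This proves the claim.

Since $S\le W$, the stated upper bound follows from (17). On the server side, $K_l\le S_l/n$, because $H\psi_{\alpha_2}(H)\preceq H$. Lemma 5 then gives $\bar S\ge(1-\beta)\,n\inf_\Gamma\operatorname{tr}K\gtrsim\Lambda$.

(c) Here $H_r$ is $0$ or $H$. Thus $R=\operatorname{tr}F(H)$ for a convex, strictly increasing function $F$ with $F(0)=0$. Such a function is superadditive, so $F(\|H\|)\le R\le F(S)$. At a global minimizer, $F(\|H\|)\le\inf_\Gamma R\le F(S_*)$. ∎

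Theorem 2 shows that an interior cut does not interpolate between the two extreme cuts. It also shows that the per-layer variances depend on the cut. At any stationary point for long intervals, each server-side layer has exactly $n$ times the gradient variance of each client-side layer.

For a concrete case, take $h=x_1\cdots x_L$ with positive scalar weights and label $1$. Then $R\ge N^{-1}\sum_lx_l^{-2}$ has compact sublevel sets on $\Gamma$, so every solution is global and bounded. The lower bounds apply even when training starts at the flattest minimizer $(1,\dots,1)$.

For long intervals, Eq. (16) shows that the minimizers of $R$ are rescalings of the minimizers of $S$. They represent the same predictors, in line with the caution of [13]. The extra sharpness instead costs stability and robustness. Gradient descent is linearly stable at such a point only if $\eta\le2d/S$. Small isotropic noise of variance $\epsilon^2$ per uploaded weight raises the expected loss by $\epsilon^2S/2$ to leading order.

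### B. Comparison of Server-side Aggregation Frequencies

When a skip connection crosses the cut, the predictor itself can change. Consider the sparse regression model of [7], [14],
$$h(x,o)=\langle\theta,o\rangle,\qquad\theta_j=x_{j,+}^2-x_{j,-}^2,\qquad j=1,\dots,D.$$
Split $\theta=(\theta_r,\theta_s)$, with $D_s$ coordinates on the server. The client computes its part of the sum and forwards it together with the remaining features.

We use the loss (2), with independent uniform inputs $o_a\in\{\pm1\}^D$ and labels $y_a=\langle\theta^*,o_a\rangle$. Let $X=[X_r,X_s]$ have rows $o_a^\top/\sqrt m$, so that its columns are unit vectors. Let $\Gamma$ be the set of $x$ with positive entries and $X\theta=X\theta^*$. Assumptions 1 and 2 hold when $X$ has rank $m$. The excess test error on a fresh input is $\|\theta-\theta^*\|^2$.

**Lemma 6.** *(Weighted Basis Pursuit). Suppose that $X$ has rank $m$ and the intervals are long. From every $x^0\in\Gamma$, the solution of (12) exists for all $t\ge0$, and $\theta(t)$ approaches the solution set of*
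$$\min\ \|\theta_r\|_1+\frac1n\|\theta_s\|_1\quad\text{subject to}\quad X\theta=X\theta^*.\tag{18}$$
*Under synchronous aggregation, the same holds with the objective $\|\theta\|_1$.*

*Proof.* We use the entropic description of this parameterization, as in [14]. Let $\omega$ be the vector of squared entries of $x$, and let $A=[X,-X]$. On $\Gamma$, the diagonal of $H$ is $4\omega$. Hence $R=4\langle\chi,\omega\rangle$, where $\chi_j=1$ on the client side and $\chi_j=1/n$ on the server side. In the synchronous case, all $\chi_j=1$.

Put $\mathrm{KL}(\omega)=\sum_j\big(\omega_j\log(\omega_j/\omega_j^0)-\omega_j+\omega_j^0\big)\ge0$, and define
$$\omega(t)=\arg\min\big\{4\sigma^2t\langle\chi,\omega\rangle+\mathrm{KL}(\omega):\ \omega\ge0,\ A\omega=X\theta^*\big\}.$$
The objective is coercive and strictly convex. Its minimizer is positive, because $\omega^0$ is positive and feasible and the entropy has infinite slope at zero. By the implicit function theorem, $\omega(t)$ is smooth in $t$. The optimality condition is
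$$\log\omega(t)-\log\omega^0+4\sigma^2t\chi\in\operatorname{range}A^\top.$$

Set $x(t)=\sqrt{\omega(t)}$ and differentiate. The vector $dx/dt+2\sigma^2\operatorname{diag}(\chi)x$ lies in the range of $\operatorname{diag}(x)A^\top$, which is the normal space of $\Gamma$. Since $dx/dt$ is tangent, $x(t)$ solves (12).

Let $\omega^\circ$ minimize $\langle\chi,\omega\rangle$ on the feasible set. Its value is the optimal value of (18), and comparison with $\omega^\circ$ gives
$$\langle\chi,\omega(t)\rangle\le\langle\chi,\omega^\circ\rangle+\frac{\mathrm{KL}(\omega^\circ)}{4\sigma^2t}.$$
The left-hand side is at least the objective of (18) at $\theta(t)$. Thus $\theta(t)$ is bounded, and all its limit points are optimal. ∎

We use two standard facts about random sign matrices. There are absolute constants $C,c>0$ such that each holds with probability at least $1-2e^{-cm}$.

- If $m\ge Cq\log D$, every $q$-sparse vector $\theta^*$ is the unique minimizer of $\|\theta\|_1$ subject to $X\theta=X\theta^*$ [15, Ch. 9].
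- If $D_s\ge Cm$, then $X_sX_s^\top\succeq\frac{D_s}{4m}I$ [16, Thm. 4.6.1].

**Theorem 3.** *(Asynchronous Aggregation Can Erase the Client-side Model). Let $\theta^*\ne0$ be $q$-sparse and supported on the client side. Suppose that $m\ge Cq\log D$, $D_s\ge Cm$, $n>2\sqrt m$, and the intervals are long. With probability at least $1-4e^{-cm}$ over the inputs, the following hold from every $x^0\in\Gamma$.*

*(a) Under synchronous aggregation, $\|\theta(t)-\theta^*\|^2\to0$.*

*(b) Under asynchronous aggregation, $\theta_r(t)\to0$, and hence $\liminf_{t\to\infty}\|\theta(t)-\theta^*\|^2\ge\|\theta^*\|^2$.*

*Proof.* The second fact implies that $X$ has rank $m$. Part (a) then follows from Lemma 6 and the first fact.

For (b), let $\theta$ be feasible in (18) with $\theta_r\ne0$. With $X_s^+$ denoting the pseudoinverse, the vector $(0,\ \theta_s+X_s^+X_r\theta_r)$ is also feasible. By the second fact,
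$$\frac1n\|X_s^+X_r\theta_r\|_1\le\frac{\sqrt{D_s}}n\cdot2\sqrt{\frac m{D_s}}\,\|X_r\theta_r\|_2\le\frac{2\sqrt m}n\|\theta_r\|_1<\|\theta_r\|_1.$$
The new vector therefore has a strictly smaller objective. Every solution of (18) has $\theta_r=0$, and Lemma 6 completes the proof. ∎

Both flows keep zero training loss throughout, so a bound on $\|\nabla f\|$ cannot distinguish them. For fixed sparsity, order $\sqrt{\log D}$ clients per edge server suffice for the separation. The failure occurs even when training starts at $\theta^*$.

The cut thus acts as a prior in favor of the server side. If $\theta^*$ is instead supported on the server side, (18) recovers it whenever ordinary basis pursuit does. Indeed, its objective is at least $\|\theta\|_1/n$, with equality at $\theta^*$.

### C. Choice of the Server-side Learning Rate

Pal *et al.* [17] proposed increasing the server-side learning rate to account for the server's larger effective batch. Theorem 1 identifies the factor that removes the bias above.

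**Corollary 1.** *Let the server-side learning rate be $\kappa\eta$ for a fixed $\kappa>0$, and let the intervals be long. Then Theorem 1 holds with*
$$R=S_r+\frac\kappa nS_s,$$
*where the gradient is taken in the metric $\|dx_r\|^2+\kappa^{-1}\|dx_s\|^2$. For $\kappa=n$, the regularizer is $S$ for every cut, and the asynchronous flow in Theorem 3 recovers $\theta^*$.*

*Proof.* Substitute $x=G\tilde x$, where $G=E+\sqrt\kappa\,(I-E)$. This map commutes with all aggregations, so $\tilde x$ follows (1) for the loss $f\circ G$. The new Hessian is $GHG$ and the new noise covariance is $\sigma^2GHG$. Assumptions 1 and 2 therefore persist, and (13) gives the formula.

For $\kappa=n$, repeat the proof of Lemma 6 with all $\chi_j=1$ and with the server-side terms of $\mathrm{KL}$ divided by $\kappa$. The limit solves ordinary basis pursuit. ∎

The choice $\kappa=n$ means that the edge server sums its clients' gradients, which requires no additional communication.

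## V. Conclusion

We determined the implicit regularizer of HierSFL for IID clients with label noise. Server-side aggregation after every iteration weakens the curvature penalty on the server-side layers. In homogeneous networks, the selected sharpness then grows polynomially in the number of clients, with an exponent set by the split depth. In a sparse model with a skip connection, the same mechanism can destroy generalization. For long intervals, summing the server-side gradients corrects both effects.

These results concern the late phase of training, with $\eta\to0$ taken before $n$ grows. They do not contradict the finite-time gains reported in [1]. General noise covariances, which [8] treats for unsplit models, and non-IID clients are not covered.
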